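# Thompson Sampling Without Sampling Every Arm: Optimal Computation for Finite-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling with $K$ independent arms is defined by drawing $K$ posterior samples in every time step. I show that its actions can be generated exactly, for arbitrary posteriors, in $O(\log K)$ expected amortised time per step using $(1+o(1))\log K/\log\log K$ evaluations of posterior quantiles. The number of evaluations is optimal, including the leading constant, and the time is optimal among comparison-based implementations. For Gaussian and Beta posteriors the amortised time falls to a constant.

## 1 Introduction

When a bandit has many arms, the cost of choosing an action can matter as much as the regret. For a strategy like MOSS (Audibert and Bubeck, 2009), only the index of the played arm changes, so a priority queue finds each action in $O(\log K)$ time.

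Thompson sampling (Thompson, 1933; Agrawal and Goyal, 2012) looks different. It keeps a distribution $P_i$ for each arm and in time step $t$ plays
$$I_t=\arg\max_i\theta_i,\qquad \theta_i\sim P_i\ \text{ independently}.$$
Only $P_{I_t}$ is then updated, but all $K$ samples are discarded, so $n$ steps cost $Kn$ samples.

In the paper introducing Optimally Confident UCB, Lattimore (2015) remarks that this cost appears to be inherent unless the algorithm is substantially altered. It also kept Thompson sampling out of his largest experiment, where $n=K^3$. The remark suggests a question that I have not seen asked. *What is the computational complexity of generating the actions of Thompson sampling?*

Existing speed-ups change the strategy. Jin et al. (2023) replace most samples by empirical means, and Yang et al. (2022) use approximate inner product search in linear bandits. Such changes need care. Gore and Kalyanakrishnan (2026) show that a strategy that recomputes only the played arm's index, and reads no global quantity such as the horizon, cannot have polylogarithmic regret on all instances.

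Fast exact implementations are known for Exp3 (Chewi et al., 2021; Sato and Ito, 2025), where the action probabilities are proportional to explicit weights and dynamic weighted sampling applies (Matias et al., 2003). That method covers Thompson sampling when the $P_i$ are translates of one Gumbel distribution, but for general posteriors there are no such weights. The closest ideas to mine also concern Gumbel noise. Mussmann et al. (2017) find a perturbed maximum while generating only $O(\sqrt K)$ perturbations, and Maddison et al. (2014) generate perturbations on demand in a best-first search. I borrow both the lazy generation and the search order.

My contribution is to determine the cost for arbitrary posteriors. For long horizons the answer is as follows.

| Access to the posteriors | Cost per step of an exact implementation |
|---|---|
| Samples only | $\Theta(K)$ samples |
| Quantiles | $(1+o(1))\log K/\log\log K$ evaluations, $\Theta(\log K)$ comparisons |
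| Quantiles and known Gaussian or Beta form | $\Theta(1)$ time |

So Lattimore's remark is correct when the posteriors can only be sampled. Once their quantiles can be evaluated, Thompson sampling costs no more in order than a priority queue. The law of the actions is unchanged, so every known regret bound still applies.

## 2 Notation, Algorithm and Theorems

Let $K\ge16$ and $[K]=\{1,\dots,K\}$. Write $F_i$ for the distribution function of $P_i$, $\bar F_i=1-F_i$ for its tail and $Q_i(u)=\inf\{y:F_i(y)\ge u\}$ for its quantile function. I assume the $F_i$ are continuous.

An *environment* supplies the initial distributions and replaces $P_{I_t}$ after step $t$. The replacement may depend in any way on the past actions and rewards. An implementation is *exact* if, given the past, $I_t$ always has the law prescribed by Thompson sampling. It is *$\delta$-accurate* if in every environment the law of $(I_1,\dots,I_n)$ is within total variation distance $\delta$ of the correct one.

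Unit time is charged for an arithmetic operation on real numbers (including floor, exp and log), a comparison, a uniform random number or a quantile evaluation. All $o(1)$ terms are as $K\to\infty$, uniformly in $n$ and the environment.

The algorithm has an integer parameter $b\ge2$ and a real parameter $g\ge1$. Let $J=\lceil\log_bK\rceil$ and
$$u_j=1-b^{-j}\ \ (0\le j\le J),\qquad u_{J+1}=1,\qquad a_j=1-\frac{u_{j-1}}{u_j}\le b^{1-j},\qquad s_j=\left\lceil\frac{b^{j-1}}g\right\rceil.$$

**Pieces.** In each step, arm $i$ owns one *piece* $Y_{ij}$ at each level $j\in\{1,\dots,J+1\}$. With probability $a_j$ the piece is *active* and equals $Q_i(U)$ with $U$ uniform on $(u_{j-1},u_j)$. Otherwise it equals $-\infty$. All pieces are independent, and most are never generated. For $j\le J$ the algorithm stores the *key* $q_{ij}=Q_i(u_j)$, which is an upper bound on $Y_{ij}$.

**Lists.** For each $j\le J$, a set $A_j\subseteq[K]$ is stored as a list of unsorted arrays called *blocks*. Each block holds between $s_j$ and $6s_j$ arms, except that a sole block may be smaller. Each block has a *bound*, which is at least every level-$j$ key in that block or a later one, and at most every level-$j$ key in an earlier one. The first block has bound $\infty$. Level $J+1$ has a single block, with all $K$ arms and bound $\infty$.

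The unlisted arms are controlled by a *floor* $x$ satisfying
$$q_{ij}\le x\qquad\text{for all }j\le J\text{ and }i\notin A_j.\tag{1}$$

To *open* a block is to generate its active pieces. The gaps between active positions are geometric, so this takes constant time plus constant time per active piece (Devroye, 1986).

> **Algorithm 1: One step of Thompson sampling**
>
> 1. Set $m=-\infty$.
> 2. While some unopened block has bound greater than $m$: open the one with the largest bound (breaking ties by level, then position) and set $m$ to the largest piece generated so far.
> 3. If $m\le x$, generate all remaining pieces.
> 4. Play the owner of the largest generated piece.
> 5. Recompute its keys, and update the lists and floor as in Part 3 of Section 3.

**Theorem 1.** *Let $g=\sqrt{\log\log K}$ and $b=\lceil g^{-3}\log K\rceil$. Then Algorithm 1 is exact. In every environment, its initialisation and first $n$ steps take expected time $O((n+K)\log K)$, and the expected number of quantile evaluations is at most*
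$$(1+o(1))\,(n+K)\,\frac{\log K}{\log\log K}.$$

**Theorem 2.** *Let $n>2K$.*

*(a) Suppose a $\delta$-accurate implementation learns about the environment only by evaluating the functions $Q_i$ and $F_i$. Then in some environment its expected number of evaluations is at least*
$$(1-2\delta-o(1))\,(n-2K)\,\frac{\log K}{\log\log K}.$$

*(b) Suppose an exact implementation learns about the environment only by comparing quantiles. Then in some environment it makes at least $\lfloor n/K\rfloor\log_2K!=\Omega(n\log K)$ comparisons in expectation.*

The lower bounds concern implementations that work in every environment. The two most familiar posteriors move slowly, and this can be exploited. *Gaussian Thompson sampling* plays each arm once and then uses $P_i=\mathcal N(\hat\mu_i,1/T_i)$, where $\hat\mu_i$ is the mean of the $T_i$ rewards seen from arm $i$. *Beta Thompson sampling* uses the posterior of a uniform prior under binary rewards.

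**Theorem 3.** *There are exact implementations with expected total time $O(n+K\log^7K)$ of*

*(a) Gaussian Thompson sampling, if the rewards of each arm are i.i.d. with variance at most $1$, and*

*(b) Beta Thompson sampling, for arbitrary binary rewards.*

*The implied constant is universal. In particular, it does not depend on the gaps between the arms.*

Neither implementation needs the horizon. Continuity in Theorem 1 is only a convenience. If ties go to the larger label, replace $Q_i(u)$ by the triple $(Q_i(u),i,u)$ in lexicographic order and the proof is unchanged. The theorem therefore also covers the variants of Thompson sampling by Jin et al. (2021, 2023).

### 2.1 When Every Arm Must Be Sampled

**Proposition 4.** *Suppose an implementation learns about the environment only by drawing samples from the $P_i$. If it is exact, then in some environment it draws at least $(K-1)n$ samples in expectation. If it is $1/4$-accurate, the same holds with $(K-1)n/8$.*

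*Proof.* Let $P_1$ be uniform on $(1,2)$ and the other distributions uniform on $(0,1)$, with none ever changing. Let $n_i$ be the expected number of samples drawn from arm $i>1$. In a second environment, each sample from arm $i$ is replaced with probability $\varepsilon$ by a uniform point of $(2,3)$.

The two runs can be coupled to differ with probability at most $\varepsilon n_i$. Thompson sampling never plays $i$ in the first environment, and plays it at least once with probability $1-(1-\varepsilon)^n$ in the second. Hence
$$\varepsilon n_i\ge1-(1-\varepsilon)^n-2\delta.$$
Let $\varepsilon\to0$ when $\delta=0$, and take $\varepsilon=1/n$ when $\delta=1/4$. ∎

## 3 Proof of Theorem 1

After a short setup, I show that few keys exceed the winning sample, in a weighted sense, whatever the posteriors may be. This bounds the cost of the search. Maintaining $J$ lists of all the arms in search trees would cost $O(J\log K)$ per step, which is too much, so I then construct smaller sets $A_j$. The last part adds up the costs.

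### Part 0: Setup

In Parts 0–2, fix a time step and condition on the past, so that the distributions, keys, lists and floor are fixed. For use in Section 5, I allow the keys to be approximate. Call them *$c$-tight* if
$$b^{-j}/c\le\bar F_i(q_{ij})\le b^{-j}\qquad\text{for all }i\in[K]\text{ and }j\le J.\tag{2}$$
The keys of Algorithm 1 are $1$-tight. Assume (1) and (2). For $j\le J$, an active piece satisfies $F_i(Y_{ij})<u_j\le F_i(q_{ij})$, so $Y_{ij}<q_{ij}$.

**Lemma 5.** *The variables $\theta_i=\max_jY_{ij}$ are independent and $\theta_i\sim P_i$.*

*Proof.* Since $a_1=1$, every arm has an active piece. Its highest active level is $j$ with probability
$$a_j\prod_{k=j+1}^{J+1}\frac{u_{k-1}}{u_k}=a_ju_j=u_j-u_{j-1}.$$
Given this event, $\theta_i=Q_i(U)$ with $U$ uniform on $(u_{j-1},u_j)$. So unconditionally $U$ is uniform on $(0,1)$. Independence is inherited from the pieces. ∎

### Part 1: Counting Large Keys

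Define
$$M=\max_i\theta_i,\qquad N_j=|\{i\in[K]:q_{ij}>M\}|,\qquad \xi=-\sum_{i=1}^K\log F_i(M).$$
The distribution function of $M$ is the continuous function $\prod_iF_i$, so $\xi$ is a standard exponential variable.

**Lemma 6.** $\displaystyle\sum_{j=1}^Jb^{-j}N_j\le2c\,\xi$.

*Proof.* Suppose arm $i$ has a key above $M$, and let $k$ be the lowest level of such a key. Then
$$\sum_{j=1}^Jb^{-j}\mathbf 1\{q_{ij}>M\}\overset{(a)}\le2b^{-k}\overset{(b)}\le2c\,\bar F_i(q_{ik})\overset{(c)}\le2c\,\bar F_i(M)\overset{(d)}\le-2c\log F_i(M).$$
Here (a) uses $b\ge2$, (b) is (2), (c) uses $q_{ik}>M$ and (d) is $1-y\le-\log y$. For the other arms the left side is zero. Now sum over $i$. ∎

### Part 2: Bounding the Search

**Lemma 7.** *Algorithm 1 plays the owner of $M$, and line 3 generates pieces only if $M\le x$. If $M>x$, then at most $1+N_j/s_j$ blocks are opened at each level $j\le J$.*

*Proof.* When the loop ends, the pieces in unopened blocks are below $m$, and the unlisted pieces are below $x$ by (1). If $m>x$, then $m=M$. If $m\le x$, then $M\le x$ and line 3 generates everything. This proves the first sentence.

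Now let $M>x$, so that $M$ is a listed piece. At the moment a block with bound $\sigma$ is opened, every generated piece is at most $m<\sigma$. Every other listed piece is strictly below the bound of its own block, which is at most $\sigma$. Hence $M<\sigma$.

If this is the $k$th block at level $j$, then the earlier blocks hold at least $(k-1)s_j$ keys, all at least $\sigma$. So $(k-1)s_j\le N_j$. ∎

Let $V$ be the number of blocks opened in line 2 and $W$ the number of active pieces they contain.

**Lemma 8.** *If $M>x$, then $V\le J+1+2cbg\,\xi$. Furthermore,*
$$\mathbb EW\le13+6J/g+12cb+KJ\,\mathbb P\{M\le x\}.$$

*Proof.* The first claim follows from Lemmas 6 and 7, because $1/s_j\le bg\,b^{-j}$.

For the second, the order of the blocks is fixed in advance, and whether a block is opened depends only on the pieces of the blocks before it. So the opening of a block is independent of its own pieces, and
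$$\begin{aligned}
\mathbb EW&=\mathbb E\sum_{j=1}^{J+1}\ \sum_{B\text{ opened at level }j}a_j|B|\\
&\overset{(a)}\le Ka_{J+1}+6\sum_{j=1}^Ja_j(s_j+\mathbb EN_j)+KJ\,\mathbb P\{M\le x\}\\
&\overset{(b)}\le1+6\left(\frac Jg+2+2cb\right)+KJ\,\mathbb P\{M\le x\}.
\end{aligned}$$
Here (a) uses Lemma 7 and $|B|\le6s_j$ for $j\le J$, and (b) uses $a_j\le b^{1-j}$, $b^J\ge K$ and Lemma 6. ∎

If the next block of each level is kept in a heap, then line 2 takes time $O(V\log(J+1)+W)$.

### Part 3: Shortlists

In $2^r$ steps the environment can change at most $2^r$ distributions. A shortlist of $2^{r+1}$ strong arms therefore keeps $M$ large for that long, and smaller keys can be ignored in the meantime. I use one shortlist for each time scale, rebuilt on the binary schedule familiar from Bentley and Saxe (1980).

Let
$$\ell=2\log K,\qquad R=\lfloor\log_2K\rfloor,\qquad r(j)=\lceil\log_2(\ell b^j)\rceil.$$
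For $r\ge R$, let $S_r=[K]$ at all times. For $r(1)\le r<R$, let $j(r)=\max\{j:r(j)\le r\}$, which is less than $J$, and maintain $S_r$ by two rules.

- Before each step $t$ for which $2^r$ divides $t-1$, rebuild $S_r$ as the $2^{r+1}$ members of $S_{r+1}$ with the largest keys at level $j(r)$. Record the smallest selected key as $x_r$. Simultaneous rebuilds are done in decreasing order of $r$.
- After each step, add the played arm to $S_r$.

The first rule is well defined because $|S_{r+1}|\ge2^{r+1}$. Finally set
$$A_j=S_{r(j)},\qquad x=\max_{r(1)\le r<R}x_r,$$
with $x=-\infty$ if the range is empty. The list at level $j$ is built afresh whenever $S_{r(j)}$ is rebuilt. After each step, the played arm is deleted from the lists containing it and inserted into every list with its new keys.

**Lemma 9.** *At every step $|A_j|\le6\ell b^j$, condition (1) holds, and $\mathbb P\{M\le x\mid\text{past}\}\le K^{-2}$.*

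*Proof.* The rules give $|S_r|\le3\cdot2^r$ for all $r$, and $2^{r(j)}\le2\ell b^j$. This proves the first claim.

Suppose $i\notin A_j$, and let $r\ge r(j)$ be the largest integer with $i\notin S_r$. Arm $i$ has not been played since $S_r$ was last rebuilt, so its keys are unchanged. During that period $S_{r+1}$ has not been rebuilt and has gained only played arms. Hence $i$ belonged to $S_{r+1}$ at the rebuild and was not selected. Therefore $q_{ij}\le q_{i,j(r)}\le x_r\le x$.

The last claim is trivial if $x=-\infty$. Otherwise choose $r$ with $x_r=x$. At least $2^r$ of the arms selected at the last rebuild of $S_r$ have not been played since. Each of their samples exceeds $x_r$ with probability at least $b^{-j(r)}\ge\ell2^{-r}$. By independence,
$$\mathbb P\{M\le x\mid\text{past}\}\le(1-\ell2^{-r})^{2^r}\le e^{-\ell}=K^{-2}.\qquad∎$$

### Part 4: Cost Decomposition

Exactness follows from Lemmas 5, 7 and 9. To bound the cost I need a standard fact, which is proved in Appendix A.

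**Lemma 10.** *A list that starts empty and never has more than $h$ blocks supports insertions and deletions in $O(\log(h+2))$ amortised time.*

The parameters in Theorem 1 satisfy
$$J=(1+o(1))\frac{\log K}{\log\log K},\qquad bg=O(J),\qquad b+J/g=o(J).$$
By Lemma 9, each list has at most $6\ell bg=O(\log^2K)$ blocks, so a list operation takes $O(\log\log K)$ amortised time. There are four costs.

*Keys.* These need $J$ evaluations per arm at the start and $J$ per step, making $(n+K)J$ in total.

*Shortlists.* Each $S_r$ with $r<R$ is rebuilt $\lceil n/2^r\rceil$ times. A rebuild takes time $O(2^r)$ by linear-time selection (Blum et al., 1973). Including the additions of played arms, each $r$ costs $O(n+K)$, for a total of $O((n+K)\log K)$.

*Lists.* The same count shows that each list receives $O(n+K)$ operations, including those used to build it afresh. The total time is $O((n+K)J\log\log K)=O((n+K)\log K)$.

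*Search.* By Lemmas 8 and 9, line 2 has $\mathbb EV=O(J)$ and $\mathbb EW=o(J)$. In expectation it therefore takes $O(J\log(J+1))=O(\log K)$ time and $o(J)$ evaluations per step. Line 3 costs $O(KJ)$ with probability at most $K^{-2}$.

Adding the four costs proves the theorem. ∎

## 4 Proof of Theorem 2

For part (a), I build an environment in which the winning sample drifts down through the tail of every distribution. Each tail has about $\log K/\log\log K$ disjoint regions, and moving the mass within any one region would visibly change when the arm is played. An implementation must then inspect almost every region.

### Part 0: Setup

Let $K$ be large enough that $\eta=1/\log\log K\le1/2$, and define
$$\beta=\lceil\eta^{-2}\log K\rceil,\qquad L=\lfloor\log_\beta K\rfloor=(1-o(1))\frac{\log K}{\log\log K},\qquad w_j=\frac\eta{L\beta^{j-1}}\quad(1\le j\le L).$$
Let $Z$ equal $\beta^{j-1}$ with probability $w_j$ for each $j$, and $0$ otherwise. Then $Z<K$ and
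$$\sum_{k\ge1}\mathbb P\{Z\ge k\}=\mathbb EZ=\eta.\tag{3}$$
For an integer $d\ge1$, *version $d$* is the law of $-d+Z+U$, where $U$ is independent and uniform on $(0,1)$. In the *base environment*, arm $i$ holds version $i+kK$ after it has been played $k$ times.

*Perturbation $(d,j)$* differs only in version $d$, where the atom of $Z$ at $\beta^{j-1}$ is moved to $\beta^j-1$. This changes the distribution function only on $(-d+\beta^{j-1},-d+\beta^j)$. It changes the quantile function only on $(v_{j-1},v_j]$, where $v_j=1-\sum_{k>j}w_k$. Both families of intervals are disjoint as $j$ varies, so the answer to any one evaluation is changed by at most one perturbation.

Let $p_{dj}$ be the probability that, in the base environment, the implementation makes an evaluation whose answer is changed by perturbation $(d,j)$. Its expected number of evaluations there is at least $\sum_{d,j}p_{dj}$.

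With the same random numbers, the base and perturbed runs agree until such an evaluation is made. So for every event $E$ determined by the actions,
$$p_{dj}\ge\mathbb P\{E\}-\mathbb P'\{E\}-2\delta,\tag{4}$$
where $\mathbb P$ and $\mathbb P'$ are the laws of true Thompson sampling in the base and perturbed environments.

### Part 1: The Base Environment

The *front* $D_t$ is the smallest version not played before step $t$. Every unplayed version below $D_t+K$ is currently held by its arm. The sample of the front exceeds $-D_t$, while the sample of version $D_t+k$ does so only if its copy of $Z$ is at least $k$.

By (3), the front is played with conditional probability at least $1-\eta\ge1/2$ in each step. Each version is therefore the front for at most two steps in expectation. Call a version *early* if it is played when it is not the front. Summing over the possible distances from the front gives
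$$\mathbb P\{d\text{ is early}\}\le\sum_{k\ge1}2\,\mathbb P\{Z\ge k\}=2\eta.\tag{5}$$

Since $Z<K$, the $n$ versions played are all smaller than $D_{n+1}+K$. Hence $D_{n+1}>n-K$, and every version $d\le n-K$ is played within $n$ steps.

### Part 2: A Separating Event

Fix $K<d\le n-K$ and $j\le L$, and let $h=\beta^j-1<K$. Call step $t$ a *miss* if $1\le d-D_t\le h$ and version $d$ is still unplayed at the end of the step. Let $E$ be the event that there are at least $h/2$ misses.

In the base environment, suppose that $d$ is not early and that at most half of $d-h,\dots,d-1$ are early. Each of the remaining versions in this range is played as the front, and that step is a miss. By (5) and Markov's inequality,
$$\mathbb P\{E\}\ge1-2\eta-4\eta.$$

In the perturbed environment, consider a step that begins with $d$ unplayed and $1\le d-D_t\le h$. Version $d$ is held, and it is played if four independent events occur:

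- its copy of $Z$ equals $h$;
- the front's copy of $Z$ equals $0$;
- its copy of $U$ exceeds the front's;
- no third version has a sample above $-D_t$.

By (3), their joint probability is at least $w_j(1-\eta)^2/2\ge w_j/8$. There are no more misses once $d$ is played. Since $w_jh\ge\eta\beta/(2L)\ge1/(2\eta)$,
$$\mathbb P'\{E\}\le(1-w_j/8)^{h/2}\le e^{-1/(32\eta)}\le32\eta.$$
Thus (4) gives $p_{dj}\ge1-2\delta-38\eta$. Summing over the $(n-2K)L$ pairs $(d,j)$ proves part (a).

### Part 3: Comparisons

Part (b) is the usual reduction from sorting. Let $\pi_0,\pi_1,\dots$ be permutations of $[K]$. After $k$ plays, give arm $i$ the law of $U-kK-\pi_k(i)$. Thompson sampling plays every arm once in the order given by $\pi_0$, then once in the order given by $\pi_1$, and so on.

The actions therefore determine the first $\lfloor n/K\rfloor$ permutations. For almost every value of its random numbers, an exact implementation is a binary decision tree that identifies them. Its average depth over uniformly random permutations is at least $\lfloor n/K\rfloor\log_2K!$. ∎

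## 5 Proof of Theorem 3

Take $b=2$, $g=J=\lceil\log_2K\rceil$, $A_j=[K]$ and $x=-\infty$, so there are no shortlists. I make two changes to Algorithm 1. Keys are recomputed only when a posterior has moved appreciably, and the search skips blocks with no active piece.

The following lemma measures how far a posterior moves. Its proof is in Appendix B.

**Lemma 11.** *In both settings of Theorem 3, a number $\rho_t\in[0,1]$ can be computed in constant time at each posterior update with the following properties. If $\rho_t<1$, then the old and new tails of the played arm satisfy*
$$\left|\log\frac{\bar F^{\rm new}(y)}{\bar F^{\rm old}(y)}\right|\le\rho_t\qquad\text{whenever}\quad2^{-J-2}\le\bar F^{\rm old}(y)\le\frac12.$$
*Furthermore, $\mathbb E\sum_{t\le n}\rho_t=O(J\sqrt{nK}+J^2K)$.*

**Refreshing.** To *refresh* arm $i$ is to set $q_{ij}=Q_i(1-2^{-j-1})$ for all $j\le J$ and update the lists. By Lemma 10, this takes $O(J^2)$ amortised time. Every arm is refreshed when its first distribution is available. It is refreshed again whenever the sum of $\rho_t$ over its plays since the last refresh exceeds $\log2$.

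By induction on those plays, $\bar F_i(q_{ij})$ stays in $[2^{-j-2},2^{-j}]$. The keys are therefore always $4$-tight, and Lemmas 5–8 show that the algorithm is exact with
$$\mathbb EW=O(1),\qquad V\le J+1+16J\xi.\tag{6}$$
There are at most $K+2\sum_t\rho_t$ refreshes.

**Skipping.** The order in which blocks are opened does not change between refreshes. Let $V_0=\lceil J+1+32J\log J\rceil$. After each refresh, list the first $V_0$ blocks in this order (or all of them, if there are fewer) and record the bound of the next one.

For each $0\le k\le V_0$, consider the position of the first listed block after the $k$th that contains an active piece, with an extra outcome if there is none. Its law is explicit, because a block $B$ at level $j$ has no active piece with probability $(1-a_j)^{|B|}$, independently of the other blocks. Build an alias table for this law, which takes linear time and allows sampling in constant time (Walker, 1977; Vose, 1991). All the tables together take time $O(V_0^2)=O(J^2\log^2J)$.

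The search now uses the tables to jump from one block with an active piece to the next, and stops if the bound of the new block is at most $m$. Within such a block, the first active position is a truncated geometric variable, drawn by inversion, and later positions are found as before. The result is unchanged, because the bounds are non-increasing and skipped blocks do not affect $m$. The jumps and pieces take time $O(1+W)$.

If the listed blocks run out and the next bound exceeds $m$, reconstruct the heap and continue as in Algorithm 1. This costs a further $O(V\log J)$ beyond the time spent on active pieces. It happens only if $V>V_0$, which by (6) requires $\xi>2\log J$. Its expected cost is therefore
$$O(J\log J)\cdot\mathbb E\big[(1+\xi)\mathbf 1\{\xi>2\log J\}\big]=O\!\left(\frac{\log^2J}{J}\right).$$

**Total time.** Each search takes constant expected time and each refresh takes $O(J^2\log^2J)$ amortised time. By Lemma 11, the expected total is
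$$O\!\left(n+\big(J\sqrt{nK}+J^2K\big)J^2\log^2J\right)=O(n+KJ^7),$$
where the last step uses $\sqrt{nK}\,J^3\log^2J\le n+KJ^6\log^4J$. ∎

## 6 Conclusions

Thompson sampling needs the location of the largest sample, and finding it is exponentially cheaper than drawing all the samples. For general posteriors the cost is $(1+o(1))\log K/\log\log K$ quantile evaluations per step, and for Gaussian and Beta posteriors it is constant. In the regime $n=K^3$ considered by Lattimore (2015), the total time falls from order $K^4$ to order $K^3$. Several questions remain.

**Constants and Precision.** I have not run experiments. The $o(1)$ terms decay slowly, and the exponent $7$ in Theorem 3 is surely too large. The analysis also uses exact real arithmetic. Hafner and Meligrana (2025) remove that assumption for weighted sampling, and an analogue here would be useful.

**Worst-Case Time per Step.** The time bounds are amortised, since a step that rebuilds a large shortlist is slow. Spreading the rebuilds over time may give the same expected bound in every step.

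**Moving Posteriors.** The proofs rely on the distributions of unplayed arms staying fixed. This fails under discounting, and when the scale of the noise depends on $t$. It would be interesting to know which kinds of global change still allow polylogarithmic time.

## References

S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*, 2012.

J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.

J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *Journal of Algorithms*, 1980.

M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest and R. E. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 1973.

S. Chewi, P. Gerber, C. Lu, T. Le Gouic and P. Rigollet. Rejection sampling from shape-constrained distributions in sublinear time. arXiv:2105.14166, 2021.

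L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.

A. Gore and S. Kalyanakrishnan. Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056, 2026.

L. O. Hafner and A. Meligrana. Exact and efficient sampling from dynamic discrete distributions with finite-precision weights. arXiv:2506.14062, 2025.

T. Jin, P. Xu, J. Shi, X. Xiao and Q. Gu. MOTS: Minimax optimal Thompson sampling. *ICML*, 2021.

T. Jin, X. Yang, X. Xiao and P. Xu. Thompson sampling with less exploration is fast and optimal. *ICML*, 2023.

T. Lattimore. Optimally confident UCB: Improved regret for finite-armed bandits. arXiv:1507.07880, 2015.

L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.

C. J. Maddison, D. Tarlow and T. Minka. A\* sampling. *NIPS*, 2014.

Y. Matias, J. S. Vitter and W.-C. Ni. Dynamic generation of discrete random variates. *Theory of Computing Systems*, 2003.

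S. Mussmann, D. Levy and S. Ermon. Fast amortized inference and learning in log-linear models with randomly perturbed nearest neighbor search. *UAI*, 2017.

R. Sato and S. Ito. Fast EXP3 algorithms. arXiv:2512.11201, 2025.

W. R. Thompson. On the likelihood that one unknown probability exceeds another in view of the evidence of two samples. *Biometrika*, 1933.

M. D. Vose. A linear algorithm for generating random numbers with a given distribution. *IEEE Transactions on Software Engineering*, 1991.

A. J. Walker. An efficient method for generating discrete random variables with general distributions. *ACM Transactions on Mathematical Software*, 1977.

S. Yang, T. Ren, S. Shakkottai, E. Price, I. S. Dhillon and S. Sanghavi. Linear bandit algorithms with sublinear time complexity. *ICML*, 2022.

## A Proof of Lemma 10

This is the usual splitting and merging of the leaves of a B-tree. Write $s=s_j$. Keep the blocks in a balanced search tree, and let each arm store its position. Insert an arm into the last block whose bound is at least its key. Delete an arm by swapping it with the last entry of its block. Both operations preserve the conditions on the bounds and take time $O(\log(h+2))$.

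A block is repaired when its size reaches $6s+1$, or reaches $s-1$ while it has a neighbour. In the second case, first merge it with the neighbour and keep the earlier bound. In either case, if the size now exceeds $4s$, split the block at the median key. The upper half keeps the bound, and the lower half takes its own largest key as its bound.

A repair takes time $O(s+\log(h+2))$ and creates blocks with sizes in $[2s-1,4s]$. So every block undergoes at least $s$ operations between its creation and any repair that it triggers. Charging the repair to those operations proves the lemma. ∎

## B Proof of Lemma 11

**Gaussian posteriors.** Suppose the played arm has count $T\ge1$ and empirical mean $\hat\mu$, and returns reward $X$. Let $\bar\Phi$ be the standard Gaussian tail. The old and new tails at $y$ are $\bar\Phi(z)$ and $\bar\Phi(z')$, where
$$z=\sqrt T(y-\hat\mu),\qquad z'=z\sqrt{1+1/T}-\frac{X-\hat\mu}{\sqrt{T+1}}.$$
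In the stated range of $y$ we have $0\le z\le z_*=\sqrt{2(J+2)\log2}$. Therefore
$$|z'-z|\le\kappa=\frac{z_*+|X-\hat\mu|}{\sqrt T}.$$
Set $\rho_t=\min\{1,(z_*+2)\kappa\}$. If $\rho_t<1$, then $z$ and $z'$ are both at most $z_*+1$. The derivative of $-\log\bar\Phi$ at $v$ lies between $0$ and $\max\{v,0\}+1$, which gives the first claim.

For the second, bound $|X-\hat\mu|\le|X-\mu|+|\hat\mu-\mu|$, where $\mu$ is the arm's mean. The first term has conditional expectation at most $1$, and the sum of $T^{-1/2}$ over all updates is at most $2\sqrt{nK}$ by Cauchy–Schwarz. To handle the second term, sum over all arms and all $T\le n$, using that the mean of the first $T$ rewards has expected absolute error at most $T^{-1/2}$. This gives
$$\mathbb E\sum_t\rho_t\le(z_*+2)\left(2(z_*+1)\sqrt{nK}+K(1+\log n)\right).$$
The claim follows because $K\log n\le K\log K+2\sqrt{nK}$.

**Beta posteriors.** Suppose the played arm has $\theta\sim\mathrm{Beta}(\alpha_1,\alpha_0)$ with $\alpha_0,\alpha_1\ge1$. A reward $X\in\{0,1\}$ increases $\alpha_X$ by one. It multiplies the density by $\Lambda=\theta/\mathbb E\theta$ if $X=1$, and by $\Lambda=(1-\theta)/\mathbb E(1-\theta)$ if $X=0$. Under the old posterior, $\Lambda$ has a log-concave density, mean $1$ and variance
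$$\frac{\alpha_{1-X}}{\alpha_X(\alpha_0+\alpha_1+1)}\le\frac1{\alpha_X}.$$
A real variable with a log-concave density lies more than $v$ standard deviations from its mean with probability at most $e^{1-v}$ (Lovász and Vempala, 2007, Section 5). So with $p=\bar F^{\rm old}(y)\ge2^{-J-2}$,
$$\left|\frac{\bar F^{\rm new}(y)}{\bar F^{\rm old}(y)}-1\right|=\big|\mathbb E[\Lambda-1\mid\theta>y]\big|\le\frac1{\sqrt{\alpha_X}}\int_0^\infty\min\left\{1,\frac{e^{1-v}}p\right\}dv=\frac{2+\log(1/p)}{\sqrt{\alpha_X}}\le\frac{J+4}{\sqrt{\alpha_X}}.$$
Set $\rho_t=\min\{1,2(J+4)/\sqrt{\alpha_X}\}$. The first claim follows from $|\log(1+v)|\le2|v|$ for $|v|\le1/2$.

Each step increments one of $2K$ counters that start at $1$, so the sum of $\alpha_X^{-1/2}$ over all steps is at most $2\sqrt{2nK}$. Hence $\sum_t\rho_t=O(J\sqrt{nK})$ for every reward sequence. ∎

## C Table of Notation

| Symbol | Meaning |
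|---|---|
| $K$, $n$ | number of arms and horizon |
| $F_i$, $\bar F_i$, $Q_i$ | distribution, tail and quantile functions of arm $i$ |
| $b$, $g$ | parameters of Algorithm 1 |
| $J$ | number of levels with keys |
| $Y_{ij}$, $q_{ij}$ | piece and key of arm $i$ at level $j$ |
| $a_j$, $s_j$ | activation probability and minimum block size at level $j$ |
| $A_j$, $S_r$, $x$ | listed arms, shortlists and floor |
| $M$, $N_j$ | largest piece and number of level-$j$ keys above it |
| $V$, $W$ | numbers of opened blocks and of active pieces in them |
| $D_t$ | smallest unplayed version in the lower bound |
| $\rho_t$ | bound on the movement of a posterior in step $t$ |
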